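# The price of not knowing the variables in local variable selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression in a fixed dimension $d=s+k$ when $k$ predictors are redundant on an unknown region, and squared error is measured on that region only. The regression function has Hölder smoothness $\beta$, the errors are Gaussian, and the design density is bounded above and below on a cube. The sections of the region in the redundant directions are convex, and may vary freely with the $s$ relevant variables. For $k\le s+1$ we show that the minimax risk is $n^{-\gamma+o(1)}$, where
$$\gamma=\min\Big\{\frac{2\beta}{2\beta+s},\ \frac{2\beta+1}{2\beta+s+(k+1)/2}\Big\}.$$
This exponent is unchanged if the sections have bounded curvature. For such sections we also find the exponent available to a statistician who is told which variables are relevant, but not where. For $k\le s+1$ it is strictly larger exactly when $\beta(k-1)>s$. A choice among finitely many sets of variables can therefore cost a power of $n$. For $k>s+1$ and unknown variables we give upper and lower bounds that do not always match.

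## 1. Introduction

Suppose a smooth regression function depends on $s$ of its $d$ arguments. If $d$ is fixed, being told which ones does not improve the rate of convergence in integrated squared error. One can fit every subset and aggregate the fits at a cost of order $1/n$ (Tsybakov, 2003). Oracle properties in fixed dimension are thus usually easy to obtain.

Miller and Hall (2010) proposed removing variables locally. Their LABAVS algorithm finds parts of the domain where some predictors have no effect, and there stretches the window of a local polynomial fit along those predictors. Their theory compares the result with an oracle who knows the globally redundant variables, and credits local redundancy with a further reduction in error. It sets aside a neighbourhood of the places where the relevant variables change.

This paper asks how far such a guarantee can be strengthened. On a region where only $s$ variables matter, one would like to do as well as a statistician who has been told those variables, with no part of the region set aside. We show that this is impossible in general, and for $k\le s+1$ redundant variables we find exactly how much of the exponent is lost.

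The smallest example has three predictors and smoothness $\beta=2$. On an unknown region one predictor is relevant, while the other two range over convex sets of bounded curvature. A statistician who is told the relevant predictor can attain the one-dimensional rate $n^{-4/5}$ on the region. Without that information the best rate is $n^{-10/13}$. Both rates are up to factors $n^{o(1)}$, and the loss persists for a fixed regression function.

The obstruction arises where two regions with different relevant variables meet. There the estimator has to distinguish a noisy matrix with many rows of $+1$ from one with many columns of $-1$. No matrix has both. Nevertheless, we show that they cannot be told apart until a single row is almost informative by itself.

Section 2 gives the model and two estimators. Section 3 states the results, and Section 4 evaluates them for $\beta=2$. Proofs are in the appendix.

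Variable selection for local regression at a single point was studied by Lafferty and Wasserman (2008) and Bertin and Lecué (2008). Kohler, Krzyżak and Langer (2022) obtained the $s$-dimensional rate, up to logarithms, when the relevant variables change among finitely many polytopes. Xu, Ghosh and Tan (2026) treat decision trees for functions that are sparse on each cell of a partition. Mallik, Banerjee and Woodroofe (2013) estimate a planar convex set on which the regression function is constant, under a condition on its growth outside the set. We impose no growth condition and do not try to recover the region.

Risk bounds that hold on many subsets at once follow from the specialists method of Freund et al. (1997). See Chatterjee and Goswami (2022) for piecewise regular regression, and Tosh and Hsu (2022) and Sun et al. (2026) for multi-group learning. Our first estimator belongs to this family. The main contribution is the lower bound showing that its exponent cannot be improved when $k\le s+1$.

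## 2. Model and Methodology

### 2.1 Model and definitions

We observe independent pairs
$$Y_i=g(X_i)+\epsilon_i,\qquad i=1,\dots,n.$$
The $X_i$ have density $f$ on $[-1,1]^d$, with $0<f_0\le f\le f_1$. The errors are $N(0,\sigma^2)$ and independent of the design.

Fix $\beta,L>0$ and put $p=\lceil\beta\rceil-1$. The class $\mathcal H$ consists of functions whose partial derivatives of orders $0,\dots,p$ are bounded by $L$, those of order $p$ being Hölder continuous with exponent $\beta-p$ and constant $L$. Fix also $r\in(0,1/4]$. Constants $c,C,C_0,\dots$, and the estimators, may depend on $d,\beta,L,\sigma,f_0,f_1,r$.

For $\mathcal A\subset\{1,\dots,d\}$ of size $s<d$, write $x=(u,v)$, where $u$ holds the coordinates in $\mathcal A$. Thus $v\in Q=[-1,1]^k$, with $k=d-s$. We write $|K|$ for volume, $\mathbb B$ for the closed unit ball, and $K^\tau$ for the set of points of $Q$ within distance $\tau$ of $K$.

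**Definition 1.** A Borel set $R\subset[-1,1]^d$ is a *region for $g$ with relevant set $\mathcal A$* if every nonempty section $R_u=\{v:(u,v)\in R\}$ is compact and convex with nonempty interior, and $g(u,\cdot)$ is constant on it. The region is *round* if every nonempty section has the form $Z+r\mathbb B$ with $Z$ compact and convex.

Roundness is the bounded curvature condition of the abstract. The *regional risk* of an estimator is
$$E\int_R\{\hat g(x)-g(x)\}^2\,dx.$$

By Bronshtein (1976), for $k\ge2$ the compact convex subsets of $Q$ have a Hausdorff $\tau$-net of log-cardinality $O(\tau^{-(k-1)/2})$. The case $k=1$ is elementary. Enlarging the members of a $\tau/2$-net gives a family $\mathcal N(\tau)$ of convex sets such that each nonempty compact convex $K\subset Q$ has some $\tilde K\in\mathcal N(\tau)$ with $K\subset\tilde K\subset K^\tau$, and
$$\log\#\mathcal N(\tau)\le C\tau^{-(k-1)/2}\log(2/\tau),\qquad 0<\tau\le1.\tag{2.1}$$

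### 2.2 Two algorithms

Let $H$ consist of $h=1,\frac12,\frac14,\dots$, down to the first value with $h^{2\beta}\le1/n$. Both algorithms produce an estimate $\hat g_h$ for each $h\in H$ and then *merge* these in the manner of Lepski (1990). Put $\bar g_2=0$. Let $\bar g_h(x)$ be the number closest to $\hat g_h(x)$ among those within $C_1(2h)^\beta$ of $\bar g_{2h}(x)$, where $C_1\ge L$ is a large constant. The output $\hat g$ is the last $\bar g_h$.

*Algorithm 1 (variables unknown).*

1. Form candidates $e=(S_e,q_e,\eta_e)$. Choose $\mathcal A$, scales $h\le\tau$ in $H$, a dyadic cube $\Gamma$ of side $h$ in the $u$ coordinates, and $K\in\mathcal N(\tau)$. Put $S_e=\Gamma\times K$ and $\eta_e=C_0h^\beta$. Let $q_e$ be a polynomial in $u$ of degree at most $p$, with coefficients in $h^\beta\mathbb Z\cap[-C_0,C_0]$, truncated to $[-L,L]$.
2. Let $\pi_{e,1}$ be the probability of $e$ when $(\mathcal A,h,\tau)$ is chosen uniformly, and then the remaining ingredients are chosen uniformly.
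3. For $i=1,\dots,n$, let $\tilde g_i(x)$ be the smallest minimiser over $y\in[-L,L]$ of $\sum_e\pi_{e,i}1_{S_e}(x)(|q_e(x)-y|-\eta_e)_+^2$. With $\mu=(\sigma^2+8L^2)^{-1}$, set
$$\Delta_{e,i}=1_{S_e}\operatorname{sgn}(q_e-\tilde g_i)\,(|q_e-\tilde g_i|-\eta_e)_+,$$
$$\pi_{e,i+1}=\pi_{e,i}\exp\big[\mu\Delta_{e,i}(X_i)\{Y_i-\tilde g_i(X_i)\}-\tfrac12\mu\Delta_{e,i}(X_i)^2\big].$$
4. Let $\tilde g=n^{-1}\sum_i\tilde g_i$. On each dyadic cube of side $h$ in $[-1,1]^d$, let $\hat g_h$ be the $L_2$ projection of $\tilde g$ onto polynomials of degree at most $p$. Merge.

Step 3 combines specialists with the balancing device of defensive forecasting (Vovk, Takemura and Shafer, 2005).

*Algorithm 2 (relevant set known).* For each $u$ and $h\in H$, put $V=C_2\log n/(nh^{2\beta+s})$ and $\eta=C_3h^\beta$.

1. A *test simplex* is a simplex in $Q$ with volume at least $(2k)^{-k}V$ and vertices on a grid whose mesh is a small multiple of $V$. For each such $T$, fit a polynomial of degree $p$ in the relevant variables by least squares on the window $\{\|u'-u\|_\infty\le h\}\times T$. Let $\hat\theta_T$ be its value at $u$, or zero if the fit is not unique.
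2. Consider pairs $(K,\theta)$ with $K=(Z\cap[r-1,1-r]^k)+r\mathbb B$, $Z\in\mathcal N(h)$ and $\theta\in\eta\mathbb Z\cap[-L,L]$. Retain a pair if $|\hat\theta_T-\theta|\le2\eta$ for every test simplex $T\subset K^h$.
3. Let $U$ be the union of the sets $K\cap K'$ over retained pairs with $|\theta-\theta'|>8\eta$. List all retained pairs, each time taking one that covers the largest volume of $U$ not yet covered. Break ties in a fixed order.
4. Let $\hat g_h(u,v)$ be the value $\theta$ of the first listed pair with $v\in K$, or zero if there is none. Merge.

### 2.3 An illustrative example

This subsection is informal. Take $d=3$, with coordinates $(\xi,\zeta,z)$. Let $g$ equal $h^\beta$ above the saddle $z=\zeta^2-\xi^2$ and $-h^\beta$ below it, apart from a layer of thickness $h$. For fixed $\xi$ the upper side is convex, and for fixed $\zeta$ the lower side is convex. The two sides are therefore regions with different relevant variables.

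Cut the layer into blocks of size $h^{1/2}\times h^{1/2}\times h$. Inside a block, $g$ can encode a sign matrix with about $h^{-1/2}$ rows and columns. An upper section can bulge into a positive row and stay convex. A lower section can do the same with a negative column.

A statistician who is told the relevant variable knows which side to favour. Anyone else has to decide block by block. If each block had a single sign, the data would reveal it once $nh^{2\beta+2}$ is large. With suitable random matrices, the deciding quantity is instead the information in one row, $nh^{2\beta+5/2}$. For $\beta=2$, the resulting loss $h^{2\beta+1}$ rises from $n^{-5/6}$ to $n^{-10/13}$.

### 2.4 Further remarks

1. The algorithms serve to establish rates. We make no claim of computational efficiency or of adaptation to $\beta$.
2. Only the sections of a region are required to be convex. Our lower bounds use this freedom, and are not claimed for regions that are convex in all $d$ variables jointly.
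3. The property studied below is a regional, integrated version of the weak oracle property of Miller and Hall (2010). Its failure limits extensions of their theorem and does not contradict it.

## 3. Theoretical properties

Fix $s\ge0$ and $k\ge1$. Let $\mathcal R_n$ be the minimax regional risk over all $g\in\mathcal H$ and all regions for $g$ with $s$ relevant variables. Let $\mathcal R_n^\circ$ be the same quantity for round regions. Let $\mathcal R_n^\circ(\mathcal A)$ be that for round regions with a given relevant set $\mathcal A$ of size $s$. Then
$$\mathcal R_n^\circ(\mathcal A)\le\mathcal R_n^\circ\le\mathcal R_n.$$

**Definition 2.** The *regional oracle property* is attainable if $\mathcal R_n^\circ\le n^{o(1)}\mathcal R_n^\circ(\mathcal A)$.

Put
$$\alpha=\frac{2\beta}{2\beta+s},\qquad D=2\beta+s+\frac{k+1}2,\qquad \gamma(m)=\min\Big\{\alpha,\ \frac{2\beta+1+m/4}{D}\Big\}.$$
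Here $n^{-\alpha}$ is the usual rate for a function of $s$ variables (Stone, 1982). Our main result is the first inequality below.

**Theorem 3.1.** *For every $\delta>0$ and all sufficiently large $n$,*
$$\mathcal R_n^\circ\ge n^{-\gamma((k-1-s)_+)-\delta},\qquad \mathcal R_n^\circ(\mathcal A)\ge n^{-\gamma(k-1)-\delta}.$$

The next two theorems give upper bounds. The first needs no roundness, so it covers rectangular sections.

**Theorem 3.2.** *Algorithm 1 has regional risk at most $C(\log n)^2n^{-\gamma(0)}$, for every $g\in\mathcal H$ and every region for $g$ with $s$ relevant variables. The same estimator serves for all $s<d$.*

**Theorem 3.3.** *Algorithm 2 has regional risk at most $C(\log n)^2n^{-\gamma(k-1)}$, for every $g\in\mathcal H$ and every round region for $g$ with the given relevant set $\mathcal A$.*

**Corollary 3.4.** *For all $s$ and $k$ we have $\mathcal R_n^\circ(\mathcal A)=n^{-\gamma(k-1)+o(1)}$. Moreover:*

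1. *If $k\le s+1$, then both $\mathcal R_n$ and $\mathcal R_n^\circ$ equal $n^{-\gamma(0)+o(1)}$. The regional oracle property is attainable if and only if $\beta(k-1)\le s$.*
2. *If $k>s+1$ and $s\ge1$, the property is not attainable whenever*
$$(k+3-s)(2\beta+s)<4\beta(k+1).\tag{3.1}$$

To deduce the corollary, note that $\gamma(0)<\alpha$ is equivalent to $\beta(k-1)>s$, and that $\gamma(k-1-s)<\alpha$ is equivalent to (3.1). Also, $\gamma(m)$ increases strictly until it reaches $\alpha$.

For $k>s+1$, the theorems place the exponent for unknown variables between $\gamma(0)$ and $\gamma(k-1-s)$. We have not determined it when these differ.

Oracle properties are often stated for a fixed regression function. That weaker formulation does not remove the loss.

**Theorem 3.5.** *Let $2\le k\le s+1$ and $\gamma'>(2\beta+1)/D$. For every sequence of estimators $\hat g_n$ there are $g\in\mathcal H$ and a round region $R$ for $g$ with $s$ relevant variables, neither depending on $n$, such that*
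$$\limsup_{n\to\infty}\,n^{\gamma'}E\int_R(\hat g_n-g)^2=\infty.$$

## 4. Numerical values of the exponents

Table 1 evaluates the results at $\beta=2$, the smoothness associated with local linear fitting.

*Table 1. Minimax exponents for round regions when $\beta=2$.*

| $s$ | $k$ | $\alpha$ | Variables known | Variables unknown |
|---|---|---|---|---|
| 1 | 1 | 4/5 | 4/5 | 4/5 |
| 1 | 2 | 4/5 | 4/5 | 10/13 |
| 2 | 2 | 2/3 | 2/3 | 2/3 |
| 2 | 3 | 2/3 | 2/3 | 5/8 |
| 3 | 3 | 4/7 | 4/7 | 5/9 |
| 3 | 4 | 4/7 | 4/7 | 10/19 |
| 1 | 3 | 4/5 | 11/14 | between 5/7 and 3/4 |

For $\beta=2$, condition (3.1) reads $(k+1)(s-4)<(s-2)(s+4)$. It always holds for $1\le s\le4$. For $s\ge5$ it is equivalent to $d<13+2(s-4)+16/(s-4)$, and the right side exceeds 24. Hence, for $\beta=2$, $s\ge1$ and $d\le24$, the regional oracle property is attainable if and only if
$$k\le1+s/2.$$

## Appendix A: Technical details

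### A.1 Lower bounds

Call a row of a sign matrix *full* if all its entries are $+1$. Call a column *empty* if all its entries are $-1$.

**Lemma A.1.** *For each integer $N\ge1$ there is $c_N>0$, and for each $M$ there are distributions $\Pi_+,\Pi_-$ on $M\times M$ sign matrices $B$, with the following property. Suppose we observe*
$$Z_{ll'}\sim N(J_{ll'}^{1/2}B_{ll'},1),$$
*independently given $B$. Suppose the nonnegative array $J$ has row and column sums at most $I$, where $I\le c_N$ and $MI^{N+1}\le c_N$. Then, for all $l,l'$ and every event $\mathcal G$ determined by $Z$ and independent randomisation,*
$$\Pi_+(\text{row }l\text{ is full},\ \mathcal G)+\Pi_-(\text{column }l'\text{ is empty},\ \mathcal G^c)\ge c_N.$$

The proof combines two existing ideas. Step 1 adapts the argument of Erdős, Lovász and Spencer (1979) that densities of connected graphs can be varied independently. Step 2 is the comparison with an erasure channel of Polyanskiy and Wu (2017, 2020).

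**Proof.** *Step 1: matching small patterns.* A kernel $W:[0,1]^2\to[0,1]$ defines a random sign matrix. Give each row and column an independent uniform label. Given the labels, let each entry independently be $+1$ with probability $W(\text{row label},\text{column label})$.

A set of matrix positions is a bipartite graph $F$ on rows and columns. Let $\operatorname{den}(F,W)$ be the probability that all its entries are $+1$. Let $F_1,\dots,F_T$ be the connected bipartite graphs with between 1 and $N$ edges, up to isomorphisms preserving the two sides.

The functions $\operatorname{den}(F_a,\cdot)$ are linearly independent. To see this, take kernels that are constant on an $N\times N$ array of equal squares, so that each density is a polynomial in the $N^2$ values. In a proposed linear relation, choose a graph $F$ with the most vertices, and consider the monomial given by an injective placement of $F$. Any graph producing that monomial maps onto $F$ bijectively on edges. It therefore has more vertices than $F$ or is isomorphic to $F$. So the monomial cannot cancel.

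We can thus choose step kernels $W_1,\dots,W_T$ with values in $(0,1)$ such that the matrix $\{\operatorname{den}(F_a,W_b)\}$ is nonsingular. For $x_0,\dots,x_T\ge0$ with sum at most 1, define $W_x$ as follows. Place rescaled copies of the $W_b$ on consecutive diagonal squares of sides $x_b$, starting at the origin. Put $W_x=1$ where the row label exceeds $1-x_0$, and $W_x=0$ elsewhere.

Each $\operatorname{den}(F_a,W_x)$ is a polynomial in $x$. When $x_0=0$, connectedness gives
$$\operatorname{den}(F_a,W_x)=\sum_bx_b^{v_a}\operatorname{den}(F_a,W_b),$$
where $v_a$ is the number of vertices of $F_a$. The Jacobian in $(x_1,\dots,x_T)$ is nonsingular at $x^-=(0,\frac1{2T},\dots,\frac1{2T})$. By the implicit function theorem, there is a nearby $x^+$ with $x_0^+>0$ at which all $T$ densities are unchanged.

Let $\Pi_\pm$ be generated by $W_{x^\pm}$. These distributions have three properties.

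- Under $\Pi_+$, a row with label above $1-x_0^+$ is full. Under $\Pi_-$, a column with label above $1/2$ is empty.
- Any $N$ entries have the same joint law under both. This follows by inclusion–exclusion, since densities multiply over components.
- Under $\Pi_-$, every sign pattern on a connected graph with $e$ edges has probability at least $\exp(-C_Ne)$. It suffices to put all labels in the first square.

*Step 2: replacing noise by erasures.* Let $\varphi_\pm$ be the $N(\pm J^{1/2},1)$ densities for a scalar $J\le1$, and put $\varphi_a=a\varphi_++(1-a)\varphi_-$. We claim that
$$\mathrm{KL}(\varphi_a\|\varphi_b)\le J\,\mathrm{KL}\{\mathrm{Ber}(a)\|\mathrm{Ber}(b)\}.\tag{A.1}$$
Both divergences, and their first derivatives in $a$, vanish at $a=b$. Their second derivatives are $\int(\varphi_+-\varphi_-)^2/\varphi_a$ and $1/\{a(1-a)\}$. Cauchy–Schwarz gives $\varphi_a\ge a(1-a)(\sqrt{\varphi_+}+\sqrt{\varphi_-})^2$, so
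$$a(1-a)\int\frac{(\varphi_+-\varphi_-)^2}{\varphi_a}\le\int(\sqrt{\varphi_+}-\sqrt{\varphi_-})^2=2(1-e^{-J/2})\le J.$$
This proves (A.1).

Now replace one $Z_{ll'}$ by an observation that reveals $B_{ll'}$ with probability $J_{ll'}$ and otherwise reveals nothing. Apply the chain rule, and use (A.1) conditionally on all the other observations. This shows that the divergence between the laws of the observations under $\Pi_+$ and $\Pi_-$ does not decrease. Replace all the observations in turn.

Given the revealed positions, entries in different connected components are independent under both priors. By Step 1, a component with $e$ edges contributes no divergence if $e\le N$, and at most $C_Ne$ otherwise.

Every edge in a component of the second kind starts a sequence of $N+1$ distinct revealed edges, each later edge sharing a vertex with an earlier one. The expected number of such sequences is at most $MI\prod_{i=1}^N(i+1)I$. Hence the laws $P_\pm$ of $Z$ satisfy
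$$\mathrm{KL}(P_+\|P_-)\le C_N'MI^{N+1}.$$

*Step 3: conditioning.* Let $P_+'$ be the law of $Z$ under $\Pi_+$, given that the label of row $l$ exceeds $1-x_0^+$. Let $P_-'$ be its law under $\Pi_-$, given that the label of column $l'$ exceeds $1/2$.

The conditioned and unconditioned matrices can be coupled to differ only in that row or column. So $\mathrm{KL}(P_\pm'\|P_\pm)\le2I$. By Pinsker's inequality and the triangle inequality, the total variation distance between $P_+'$ and $P_-'$ is at most $1/2$ when $c_N$ is small. The sum in the lemma is then at least $\frac12\min(x_0^+,\frac12)$. ∎

**Proof of Theorem 3.1.** Functions of $u$ alone, with $R=[-1,1]^s\times r\mathbb B$, give the classical lower bound $cn^{-\alpha}$ for both risks.

Fix $0\le j\le\min(s,k-1)$ and put $m=k-1-j$. Split the coordinates as
$$x=(t,\xi,\zeta,y,z)\in\mathbb R^{s-j}\times\mathbb R^j\times\mathbb R^j\times\mathbb R^m\times\mathbb R.$$
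We construct upper regions with relevant variables $(t,\xi)$, and lower regions with relevant variables $(t,\zeta)$. For $\delta'\in(0,\beta)$ put
$$h=n^{-1/(D-\delta')},\qquad w=C_4h^{1/2},\qquad\lambda=w^{1/2},\qquad\theta=c_0h^\beta,\qquad\kappa=\frac1{10d},$$
where $C_4\ge4$ is large and $c_0$ is small.

We show that, for large $n$, every estimator has risk at least $ch^{2\beta+1+m/4}$ on one of these regions, where $c$ may depend on $\delta'$. Taking $j=\min(s,k-1)$ then gives the first assertion. Taking $j=0$, for which the two relevant sets coincide, gives the second. When $k\le s+1$ the first case has $m=0$, and every term involving $y$ is absent.

*Step 1: the functions.* Define
$$\phi=\kappa\Big\{\frac{|\zeta|^2-|\xi|^2+|y|^2}2+4\lambda^2\sum_{i=1}^m\cos(y_i/\lambda)\Big\},\qquad\nu=\frac{z-\phi}h.$$
Choose smooth functions on $\mathbb R$ as follows.

- $\Psi$ is odd and nondecreasing, vanishes near 0, and equals 1 on $[1,\infty)$.
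- $\chi$ has values in $[0,1]$, equals 1 on $[-\frac12,\frac12]$, and has support in $(-1,1)$.
- $\psi\ge0$ has support in $[-\frac34,\frac34]$, and its integer translates sum to 1. Thus $\psi=1$ on $[-\frac14,\frac14]$.

For vector arguments, $\chi$ and $\psi$ denote products over coordinates. Let
$$\Lambda_1=2w\mathbb Z^m\cap[-\lambda/8,\lambda/8]^m,\qquad\Lambda_2=2\pi\lambda\mathbb Z^m\cap[-\tfrac14,\tfrac14]^m.$$
Both sets have cardinality of order $h^{-m/4}$.

A *block* $o$ has a centre $(t_o,\xi_o,\zeta_o,y_o)$. Here $t_o\in2h\mathbb Z^{s-j}$ and $\xi_o,\zeta_o\in2w\mathbb Z^j$ have coordinates in $[-\frac14,\frac14]$, and $y_o\in\Lambda_1+\Lambda_2$. The cutoffs
$$\chi_o=\chi\Big(\frac{t-t_o}h,\frac{\xi-\xi_o}w,\frac{\zeta-\zeta_o}w,\frac{y-y_o}w,\frac\nu2\Big)$$
have disjoint supports, which lie in $[-\frac12,\frac12]^d$ for large $n$.

Give each block a sign matrix $B^o$, indexed by $l,l'\in\mathbb Z^j\cap[-2w/h,2w/h]^j$. Its size is $M\le Ch^{-j/2}$. Put
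$$p^o_{ll'}(x)=\psi\Big(\frac{\xi-\xi_o}h-l\Big)\psi\Big(\frac{\zeta-\zeta_o}h-l'\Big).$$
These weights sum to 1 on the support of $\chi_o$. Define
$$g=\theta\Big\{\Big(1-\sum_o\chi_o\Big)\Psi(\nu)+\sum_o\chi_o\sum_{l,l'}p^o_{ll'}B^o_{ll'}\Big\}.\tag{A.2}$$
Derivatives of $\nu$ of order $i\ge1$ are $O(h^{-i})$, so those of $g$ are $O(\theta h^{-i})$. Hence $g\in\mathcal H$ for small $c_0$. Also $g=\theta$ where $\nu\ge2$, and $g=-\theta$ where $\nu\le-2$.

*Step 2: the regions.* Say that $(t,\xi)$ *opens* block $o$ if $\|t-t_o\|_\infty\le h/2$, $\|\xi-\xi_o\|_\infty\le w/2$, and $\|\xi-\xi_o-hl\|_\infty\le h/4$ for some full row $l$ of $B^o$. In that case (A.2) gives
$$g=\theta\quad\text{whenever }\ \|(\zeta-\zeta_o,y-y_o)\|_\infty\le w/2\ \text{ and }\ \nu\ge-1.\tag{A.3}$$
For $a\in\Lambda_1$ and fixed $(t,\xi)$, put
$$\phi^+_a(\zeta,y)=\phi+2h+4\kappa\lambda^2\sum_i\Big(1-\cos\frac{y_i-a_i}\lambda\Big)-3h\sum_o\chi\Big(\frac{2(\zeta-\zeta_o,\,y-y_o)}w\Big).$$
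The last sum runs over opened blocks with $y_o\in a+\Lambda_2$, and its terms have disjoint supports. By (A.3), $g=\theta$ wherever $z\ge\phi_a^+$.

Without the last sum, the Hessian of $\phi_a^+$ is diagonal. Its entries are $\kappa$ and
$$\kappa\{1-4\cos(y_i/\lambda)+4\cos((y_i-a_i)/\lambda)\}\in[\kappa/2,3\kappa/2].$$
The last sum contributes a Hessian of norm $O(h/w^2)$, which is at most $\kappa/2$ for large $C_4$. So $\phi_a^+$ is convex, with Hessian of norm at most 1.

Let the section of $R_a^+$ at $(t,\xi)$ be the union of the closed $r$-balls contained in $Q\cap\{z\ge\phi_a^+\}$. This defines a round region. A ball of radius $r$ tangent to the graph from above lies in the epigraph, because its lower hemisphere is a graph with Hessian at least $1/r$. Translating such balls upwards shows that the section contains every point of the epigraph in $[-\frac12,\frac12]^k$.

Define opening by $(t,\zeta)$ in the same way, using empty columns. For $b\in\Lambda_2$ put
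$$\phi^-_b(\xi,y)=\phi-2h-3\kappa\sum_i(|y_i-b_i|-\lambda)_+^2+3h\sum_o\chi\Big(\frac{2(\xi-\xi_o,\,y-y_o)}w\Big),$$
summing over opened blocks with $y_o\in b+\Lambda_1$. This function has a Lipschitz gradient. Without the last sum its Hessian is diagonal, with entries

- $-\kappa$ in the $\xi$ directions;
- $\kappa\{1-4\cos(y_i/\lambda)\}$ where $|y_i-b_i|<\lambda$;
- $\kappa\{-5-4\cos(y_i/\lambda)\}$ where $|y_i-b_i|>\lambda$.

All lie in $[-9\kappa,-\kappa]$, since $\cos1>1/2$. Thus $\phi_b^-$ is concave, with Hessian of norm at most 1. Its hypograph yields, as before, a round region $R_b^-$ on which $g=-\theta$.

The *core* of block $o$ consists of the points with
$$\|t-t_o\|_\infty\le\tfrac h2,\qquad\|(\xi-\xi_o,\zeta-\zeta_o)\|_\infty\le\tfrac w4,\qquad|y-y_o|\le h^{1/2},\qquad|\nu|\le\tfrac12,$$
for which $(\xi-\xi_o,\zeta-\zeta_o)$ is within $h/4$, in the maximum norm, of some $(hl,hl')$.

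Write $y_o=a+b$. At a core point, if row $l$ is full then $\phi_a^+\le\phi+2h+2\kappa h-3h\le z$, so the point lies in $R_a^+$. If column $l'$ is empty then $\phi_b^-=\phi+h\ge z$, so it lies in $R_b^-$.

Each core has volume of order $h^{s-j+1}w^{2j+m}$. The number of blocks is of order $h^{j-s}w^{-2j-m}$. The cores therefore have total volume of order $h$.

*Step 3: the risk.* Choose $N>j/(2\delta')$. Independently for each block, toss a fair coin and draw $B^o$ from the corresponding distribution $\Pi_\pm$ of Lemma A.1.

Fix a block $o$, and condition on the design and all other matrices. After subtracting a known term, a response in the block equals
$$\theta\chi_o(X_i)\sum_{l,l'}p^o_{ll'}(X_i)B^o_{ll'}+\epsilon_i.$$
This has the law of $\sum_{l,l'}p^o_{ll'}(X_i)^{1/2}Y_{ill'}$, where the $Y_{ill'}$ are independent normal variables with variance $\sigma^2$ and means $\theta\chi_o(X_i)p^o_{ll'}(X_i)^{1/2}B^o_{ll'}$. By sufficiency, the responses can be simulated from the array $Z$ of Lemma A.1 with
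$$J_{ll'}=\sigma^{-2}\theta^2\sum_i\chi_o(X_i)^2p^o_{ll'}(X_i).$$

A row or column sum of $J$ is at most $\sigma^{-2}\theta^2$ times the number of design points in a set of volume $O(h^{s+1}w^{k-1})$. That number has mean $O(h^{\delta'-2\beta})$. By Chernoff's inequality, with probability tending to one all $2M$ sums are at most $I=Ch^{\delta'}$. Both $I$ and $MI^{N+1}$ tend to zero.

For a core point $x$, apply Lemma A.1 with $\mathcal G=\{\hat g(x)\le0\}$. Under the joint law of matrices and data, this gives
$$P\big\{x\text{ lies in some }R_a^+\text{ or }R_b^-,\text{ and }|\hat g(x)-g(x)|\ge\theta\big\}\ge c.\tag{A.4}$$
Integrating over the cores shows that the sum of the regional risks has prior mean at least $c\theta^2h$. There are $O(h^{-m/4})$ regions. So for some choice of matrices, one region has risk at least $ch^{2\beta+1+m/4}$. ∎

**Proof of Theorem 3.5.** Use the preceding construction with $j=k-1\ge1$ and $m=0$, so that $\phi$ does not depend on $n$. Choose $\delta'$ with $(2\beta+1)/(D-\delta')<\gamma'$. Let $n_i=2^{i^2}$, and write $h_i,\theta_i,\nu_i$ for the corresponding quantities.

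Let $\rho_i$ be a rescaled smooth cutoff supported in $(2^{-i-1},2^{-i})$ and equal to 1 on the middle half $\Gamma_i$ of that interval. Define $g_i$ by (A.2), with two changes. Keep only the blocks whose $\xi_1$ and $\zeta_1$ ranges lie in $\Gamma_i$. Replace $\Psi(\nu_i)$ by
$$\rho_i(\xi_1)\max\{\Psi(\nu_i),0\}+\rho_i(\zeta_1)\min\{\Psi(\nu_i),0\}.$$

For large $i_0$, the functions $g_i$ with $i\ge i_0$ obey the same derivative bounds as before, since $2^i\le1/h_i$. At most one of them is nonzero at any point. So $g=\sum_{i\ge i_0}g_i$ belongs to $\mathcal H$ for small $c_0$.

Let $R^+$ have the upper sections of construction $i$ when $\xi_1\in\Gamma_i$, and empty sections elsewhere. Define $R^-$ likewise, using $\zeta_1$. Both are round regions for $g$.

Draw all the matrices independently. Given the matrices, let $\omega_i\in[0,1]$ be the expected fraction of the volume of the $i$th cores that lies in $R^+\cup R^-$ and satisfies $|\hat g_{n_i}-g|\ge\theta_i$. The proof of (A.4) gives $E\omega_i\ge c$. By the reverse Fatou lemma, some realisation of the matrices has $\limsup\omega_i\ge c$.

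The $i$th cores have volume of order $4^{-i}h_i$. Hence one of $R^+,R^-$ has risk at least $c4^{-i}h_i^{2\beta+1}$ for infinitely many $i$. Since $4^i=n_i^{o(1)}$, the result follows. ∎

### A.2 Upper bounds

We need three lemmas. The first shows that redundancy on a section extends approximately to a neighbourhood.

**Lemma A.2.** *Let $R$ be a region for $g\in\mathcal H$. For almost every $u$ with $R_u\ne\emptyset$, there is a polynomial $q_u$ of degree at most $p$, with coefficients bounded by $C$, such that for all $h\in(0,1]$,*
$$|g(u',v')-q_u(u')|\le Ch^\beta\qquad\text{if }\|u'-u\|_\infty\le h\text{ and }v'\in R_u^{2dh}.$$
*In particular, $g(u,\cdot)=q_u(u)$ on $R_u$.*

**Proof.** A $C^1$ function has zero gradient almost everywhere on its zero set. By induction, all derivatives of $u\mapsto g(u,v)-g(u,v')$ up to order $p$ vanish almost everywhere on the zero set of that function.

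Discard the exceptional null sets for all rational pairs $v,v'$. For each remaining $u$, continuity shows that every $u$-derivative of $g$ of order at most $p$ is constant on $R_u$. Derivatives of total order at most $p$ that involve $v$ therefore vanish on the interior of $R_u$, and so on $R_u$.

Thus the Taylor polynomial at $(u,v)$ is the same for all $v\in R_u$, and involves only the relevant variables. Taylor's theorem completes the proof. ∎

**Lemma A.3.** *Put $\mathcal E_h(u)=\{v\in R_u:|\hat g_h(u,v)-g(u,v)|>C_1h^\beta\}$. The merged estimator satisfies*
$$\int_{R_u}(\hat g-g)^2\,dv\le\frac Cn+C\sum_{h\in H}h^{2\beta}|\mathcal E_h(u)|.$$

**Proof.** Projection onto an interval containing $g(x)$ does not increase the distance to $g(x)$. By induction, $|\bar g_h-g|\le C_1h^\beta$ at $x=(u,v)$ provided $v\notin\mathcal E_{h'}(u)$ for all $h'\ge h$.

If this holds at every scale, the squared error is at most $C/n$. Otherwise let $h$ be the largest scale with $v\in\mathcal E_h(u)$. Then $|\bar g_{2h}-g|\le C_1(2h)^\beta$, and the later changes sum to at most $Ch^\beta$. ∎

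**Lemma A.4.** *In Algorithm 1, if $|q_e-g|\le\eta_e$ on $S_e$, then*
$$E\int_{S_e}(|\tilde g-g|-2\eta_e)_+^2\le Cn^{-1}\log(1/\pi_{e,1}).$$

**Proof.** Every $q_e$ takes values in $[-L,L]$. So the minimiser in Step 3 is also an unconstrained minimiser, and $\sum_e\pi_{e,i}\Delta_{e,i}=0$.

Condition on the past and on $X_i$. Write $\Delta=\Delta_{e,i}(X_i)$ and $b=g(X_i)-\tilde g_i(X_i)$, so that $|\Delta|,|b|\le2L$. The weight multiplier has mean
$$\exp\{\mu\Delta b-4L^2\mu^2\Delta^2\}\le1+\mu\Delta b,$$
because $e^{a-a^2}\le1+a$ for $|a|\le1/2$. Hence the expected total weight never exceeds 1. Jensen's inequality gives $E\log\pi_{e,n+1}\le0$, that is,
$$\mu\sum_iE(\Delta b-\Delta^2/2)\le\log(1/\pi_{e,1}).$$

For the given candidate, $\Delta b\ge\Delta^2$, and $|\Delta|\ge(|b|-2\eta_e)_+$ when $X_i\in S_e$. The result follows from the independence of $X_i$ and $\tilde g_i$, the bound $f\ge f_0$, and convexity. ∎

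Below, $V_h=(nh^{2\beta+s})^{-1}$, $h_0=n^{-1/(2\beta+s)}$ and $h_*=n^{-1/D}$. We also use a standard consequence of the monotonicity of surface area. In a convex subset of $Q$, the points within $\tau$ of its boundary have volume at most $C\tau$.

**Proof of Theorem 3.2.** Fix $u$ as in Lemma A.2, and fix $h\in H$. On any dyadic cube $S$ of side $h$, Taylor's theorem and equivalence of norms on polynomials give
$$\sup_S|\hat g_h-g|\le Ch^\beta+C\Big\{h^{-d}\int_S(|\tilde g-g|-2C_0h^\beta)_+^2\Big\}^{1/2}.$$
For large $C_1$, every cube meeting $\{u\}\times\mathcal E_h(u)$ therefore satisfies
$$\int_S(|\tilde g-g|-2C_0h^\beta)_+^2\ge h^{2\beta+d}.\tag{A.5}$$
These cubes lie in $\Gamma\times K'$, where $\Gamma$ is the dyadic cube containing $u$ and $K'=R_u^{h\sqrt k}$.

Let $\tau\in H$ with $\tau\ge h$. If $\tau=h$, choose $K\in\mathcal N(h)$ with $K'\subset K\subset(K')^h$.

If $\tau>h$, let $K''$ be the set of points whose $\tau$-ball lies in $K'$, and choose $K\in\mathcal N(\tau)$ with $K''\subset K\subset K'$. The cubes not contained in $\Gamma\times K$ then account for volume at most $C\tau$ in the section. If $K''$ is empty, the whole section has volume at most $C\tau$ and no candidate is needed.

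For large $C_0$, rounding the coefficients of $q_u$ gives a candidate on $\Gamma\times K$ to which Lemma A.4 applies. By (2.1), it has $\log(1/\pi_{e,1})\le C\tau^{-(k-1)/2}\log n$. Counting cubes by (A.5) yields
$$E|\mathcal E_h(u)|\le C\tau1_{\{\tau>h\}}+CV_h\tau^{-(k-1)/2}\log n.$$

We bound $h^{2\beta}E|\mathcal E_h(u)|$ in three ranges.

- If $h\le h_0$, it is trivially at most $Cn^{-\alpha}$.
- If $h_0<h\le h_*$, take $\tau\asymp V_h^{2/(k+1)}$. The bound is $Ch^{2\beta}V_h^{2/(k+1)}\log n$, which is monotone in $h$. Its endpoint values are $Cn^{-\alpha}\log n$ and $Ch_*^{2\beta+1}\log n$.
- If $h>h_*$, take $\tau=h$. The bound is $Cn^{-1}h^{-s-(k-1)/2}\log n\le Ch_*^{2\beta+1}\log n$.

There are $O(\log n)$ scales. Apply Lemma A.3 and integrate over $u$. ∎

**Proof of Theorem 3.3.** Fix $u$ as in Lemma A.2. Scales $h\le h_0$ are trivial as before, so fix $h>h_0$. We may assume $V\le1$, since otherwise (A.9) below is trivial.

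*Step 1: the test simplices.* A convex set $K\subset Q$ with $|K|\ge V$ contains a ball of radius $cV$, with centre $z$ say. For a small enough mesh, every grid cell meeting $(K+z)/2$ lies in $K$. So the convex hull of the grid points in $K$ has volume at least $2^{-k}V$.

A simplex of largest volume spanned by these points has at least $k^{-k}$ of the volume of their hull. Thus $K$ contains a test simplex. There are at most $Cn^{k(k+1)}$ test simplices in all.

Retained pairs whose values differ by more than $4\eta$ cannot share a test simplex. Hence
$$|K^h\cap(K')^h|<V\qquad\text{whenever }|\theta-\theta'|>4\eta.\tag{A.6}$$

*Step 2: a correct pair is retained.* Let $T\subset R_u^{2h}$ be a test simplex, and put $n_T=nh^s|T|$. Form the Gram matrix of the monomials in $(u'-u)/h$ over the design points in its window, and divide by $n_T$. The expectation of this matrix has eigenvalues between $c$ and $C$. By Bernstein's inequality the matrix itself has eigenvalues between $c/2$ and $2C$, except with probability $Ce^{-cn_T}$.

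On that event, $\hat\theta_T$ is a linear combination of $O(n_T)$ responses with weights $O(1/n_T)$, and it reproduces polynomials. Its conditional bias is $O(h^\beta)$ by Lemma A.2, and its conditional variance is $O(1/n_T)$. For large $C_3$,
$$P\{|\hat\theta_T-q_u(u)|>\eta\}\le C\exp(-cn_Th^{2\beta}).$$

Take $C_2$ large and apply a union bound. With probability at least $1-C/n$, some pair $(K,\theta)$ with $R_u\subset K\subset R_u^h$ and $|\theta-q_u(u)|\le\eta$ is retained. We work on this event, with $C_1=9C_3$.

*Step 3: the greedy list.* At points of $\mathcal E_h(u)$ we have $|\hat g_h-\theta|>8\eta$, so these points lie in $K\cap U$. By (A.6), the first $N$ listed pairs account for volume at most $NV$ of them.

The greedy gains are nonincreasing and sum to $|U|$. So after $N$ steps the uncovered part of $K\cap U$ has volume at most $|U|/(N+1)$. Taking $N=\lfloor(|U|/V)^{1/2}\rfloor$ gives
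$$|\mathcal E_h(u)|\le2(V|U|)^{1/2}.\tag{A.7}$$

*Step 4: the size of $U$.* Consider two balls of radius $\rho\ge r$ with centres in $[r-1,1-r]^k$ at distance at most $2\rho-\tau$, where $0<\tau\le1$. Take the cylinder centred at their midpoint, with axis through the centres, half-height $r\tau/2$ and radius $r\tau^{1/2}/2$. It lies in $Q$ and in both balls. So the balls share, within $Q$, volume at least
$$c_1\tau^{(k+1)/2}.\tag{A.8}$$
Taking $\rho=r+h$ and $\tau=h$, and using (A.6), shows that $U$ is empty if $V\le c_1h^{(k+1)/2}$.

Now put $\tau=(V/c_1)^{2/(k+1)}$. We claim that $|U|\le C\tau$, and may assume $\tau<r/2$. Each retained set is a union of $r$-balls. Give their centres the value $\theta$ of that pair. By (A.6) and (A.8), centres at distance at most $2r-\tau$ have values within $4\eta$.

Cover the cube by a bounded number of closed cells of diameter at most $r/2$, and let $Z_i$ be the set of centres in cell $i$. A point $v\in U$ is within $r$ of centres $z\in Z_i$ and $z'$ whose values differ by more than $8\eta$. Every centre in $Z_i$ then has a value more than $4\eta$ from that of $z'$, and so is more than $2r-\tau$ away from $z'$. Hence
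$$v\in(Z_i+r\mathbb B)\setminus(Z_i+(r-\tau)\mathbb B).$$
Contraction by the factor $1-2\tau/r$ about a point of $Z_i$ maps the first set into the second. Their difference therefore has volume at most $C\tau$, which proves the claim.

Combining these facts with (A.7) gives
$$E|\mathcal E_h(u)|\le\frac Cn+CV^{(k+3)/(2k+2)}\,1_{\{h\le C(\log n/n)^{1/D}\}}.\tag{A.9}$$
The function $h^{2\beta}V^{(k+3)/(2k+2)}$ is monotone in $h$. At $h_0$ it is at most $Cn^{-\alpha}\log n$. At the upper limit in (A.9) it is at most $C(\log n/n)^{\{2\beta+1+(k-1)/4\}/D}$. Summing over scales in Lemma A.3 and integrating over $u$ completes the proof. ∎
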